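# An Eigengap Does Not Make DeepWalk or LINE an Equivariant and Stable Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yin, Zhang and Li (2022) built a graph neural network layer that is equivariant and stable when it uses $p$ Laplacian eigenvectors and the $p$th eigengap is positive. For DeepWalk and LINE they proved equivariance under the assumption that the rank-$p$ optimum is unique, and they left stability open. We show that their eigengap theory cannot be extended to these encodings. It fails on graphs with $p$ weakly linked clusters, whose eigengap is close to 1. With the usual five negative samples, almost every way of weakly linking $p$ cliques makes the DeepWalk optimum non-unique, for every $p\ge2$ and every window length. For uniformly linked regular clusters of fixed size, we find the sharp spectral threshold for DeepWalk and LINE to be equivariant, and the sharp stability constant below it. Finally, on explicit bounded-degree graphs with $N$ nodes, an equivariant encoding needs dimension $\Omega(N^{1/3})$ to match the loss that an unrestricted one reaches in dimension $p$.

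## 1 Introduction

Graph neural networks (GNNs) give automorphic nodes the same representation, which harms link prediction. Positional encoding (PE) separates such nodes by giving them coordinates. A model that uses these coordinates should be unaffected by relabelling the nodes, and it should change little when the graph changes little.

Wang et al. (2022) achieved both properties with their PEG layer. When the PE is the Laplacian eigenmap (LE), their stability constant is governed by $\delta=1/(\lambda_{p+1}-\lambda_p)$. They also use DeepWalk and LINE, which fit a rank-$p$ matrix $M^*$ under a logistic loss. Their Theorem 3.8 gives equivariance for these encodings if $M^*$ is unique. They suggest that stability is tied to the singular value $\sigma_p(M^*)$, and they leave the characterization of both properties open.

Uniqueness looks like a mild assumption. Its counterpart for LE is $\lambda_p\ne\lambda_{p+1}$, which fails only on a null set of weighted graphs. We show that for DeepWalk it fails on an open set.

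*The reason is that the loss holds entries inside a cluster much more firmly than entries between clusters.* Take $p=2$. The diagonal blocks of $M^*$ are forced to be almost constant. If a rank-two matrix has a constant nonzero diagonal block, then either its rows in that cluster are all equal or its columns there are. So the matrix can record how strongly each node is tied to the other cluster in its rows or in its columns, but not in both. A symmetric matrix records it in neither and is suboptimal. The loss is invariant under transposition, so there are at least two optima.

We prove three results.

1. **Non-uniqueness is generic.** This holds in almost every direction around $p$ disjoint cliques (Theorem 3.2). It also holds with high probability on the corresponding unweighted stochastic block models (Corollary 3.3).
2. **Equivariance has a sharp threshold.** Put $\lambda=\lambda_p$ and $\gamma=\max_{k>p}|1-\lambda_k|$. For $p\ge3$ uniformly linked clusters, window $T$ and $b$ negative samples, the threshold is
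$$\gamma_c=\tfrac{T(T+1)}2\Big(\tfrac1p+\tfrac1b\Big)\lambda\log\tfrac1\lambda .$$
Below it we determine the optimal stability constant. Above it there are graphs on which no tie-breaking rule is equivariant (Theorem 3.5).
3. **Approximate solvers and extra dimensions do not repair the failure** (Theorem 3.6).

Thus weakening the links between clusters, which helps LE, destabilizes DeepWalk and LINE.

### 1.1 Other related works

Levy and Goldberg (2014) and Qiu et al. (2018) computed the optimum without a rank constraint. The closest work is Davison, Morgan and Ward (2023). They prove that minimizers on block models converge to a single matrix when the dimension is at least the rank of the unconstrained population optimum. In Corollary 3.3 that rank exceeds $p$, although the Laplacian has only $p$ small eigenvalues. Harker and Bhaskara (2024) analyze gradient descent for the softmax loss on block models.

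Keerthi et al. (2015) noted that exchanging word and context vectors preserves optimality. We prove that the exchange changes the matrix and its row space. This differs from the change-of-basis ambiguity of Mu et al. (2018), which leaves the matrix fixed. Instability across training runs was measured by Schumacher et al. (2020) and by Hacker and Rieck (2022). Later stable encodings (Huang et al., 2024; Kanatsoulis et al., 2025) do not use the DeepWalk or LINE objective.

Weighted low-rank problems can have several local optima (Srebro and Jaakkola, 2003). Ha, Liu and Barber (2018) compare $\|\nabla\ell(M)\|_{\rm op}/\sigma_p(M)$ with the smallest and largest curvature of a general loss $\ell$. Our second-variation calculation is an instance of theirs. Their global theorem needs a curvature ratio below 2, whereas ours is of order $1/\lambda$.

## 2 Notations and Preliminaries

**Definition 2.1 (Graph).** A graph is a symmetric nonnegative $N\times N$ matrix $A$ with positive degrees $d_u$. Loops are allowed. Put $D=\operatorname{diag}(d)$, $\mathrm{vol}(V)=\sum_{u\in V}d_u$ and $\mathrm{vol}=\mathrm{vol}([N])$. Let $\hat A=D^{-1/2}AD^{-1/2}$, and let $L=I-\hat A$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$. We write $J$ for an all-ones matrix and $\odot$ for the entrywise product.

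**Definition 2.2 (Skip-gram PE).** Fix a dimension $p\ge2$, a window $T\ge1$ and a negative-sampling ratio $b>0$. Let $h(x)=(x+\dots+x^T)/T$ and $s(m)=\log(1+e^m)$. Define
$$P=\frac{N^2}{\mathrm{vol}}D^{1/2}h(\hat A)D^{1/2},\qquad Q_{uv}\propto d_u^{\,r}d_v^{\,r'},\qquad \sum_{u,v}Q_{uv}=bN^2,$$
$$\ell(M)=\sum_{u,v}\big[P_{uv}\,s(-M_{uv})+Q_{uv}\,s(M_{uv})\big].$$
A *minimizer* is a global minimizer of $\ell$ over matrices of rank at most $p$. If $M$ has rank $p$, its PE $Z(M)\in\mathbb R^{N\times p}$ is an orthonormal basis of its row space.

Up to scaling, $\ell$ is the negative log-likelihood used by Wang et al. (2022). In their formulation, DeepWalk has $r=r'=1$, and LINE has $T=1$ and $(r,r')=(3/4,0)$.

The loss is strictly convex, so **two minimizers with the same row space are equal**. If $P$ is entrywise positive, the loss is coercive and minimizers exist. For DeepWalk, $\ell(M)=\ell(M^\top)$.

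**Definition 2.3 (Distance and sensitivity).** Following Wang et al., put $\eta(Z,Z')=\min_{O\in\mathrm O(p)}\|Z-Z'O\|_{\rm F}$. If the minimizer is unique and has rank $p$ for all graphs near $A$, define
$$\kappa(A)=\limsup_{A'\to A,\ L'\ne L}\frac{\eta(Z,Z')}{\|L-L'\|_{\rm F}} .$$

## 3 Limits of Equivariance and Stability for DeepWalk and LINE

### 3.1 Our goal: finding what replaces the eigengap

The PEG layer passes $Z$ on unchanged. Its PE-equivariance therefore requires two runs on the same graph to return the same subspace. It also requires every automorphism to preserve that subspace.

PE-stability bounds the change of the output by $C$ times the distance between the graphs, after matching their nodes. Distinct node features force the identity matching for small perturbations, so $C\ge\kappa(A)$. For LE the sensitivity is at most $2^{3/2}\delta$ (Wang et al., Lemma 3.5). We ask whether $\delta$ and $\sigma_p(M^*)$ give any such guarantee for skip-gram PE.

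### 3.2 The DeepWalk optimum is generically not unique

**Definition 3.1 (Ideal graph).** A graph $A_0$ is *ideal* if its nodes form clusters $V_1,\dots,V_p$ of at least two nodes each, with $(A_0)_{uv}=d_ud_v/\mathrm{vol}(V_i)$ inside $V_i$ and no other edges. Put $\pi_i=\mathrm{vol}(V_i)/\mathrm{vol}$.

A *direction* is a symmetric matrix $B$ whose entries between clusters are positive. For $u\in V_i$ and $j\ne i$, put
$$c_{uj}=\sum_{v\in V_j}B_{uv},\qquad R^{(i)}_{uj}=c_{uj}+\frac{T-1}2\,\frac{d_u}{\mathrm{vol}(V_i)}\sum_{w\in V_i}c_{wj}.$$

Disjoint cliques with loops are ideal. The graph $A_0+\varepsilon B$ has $p$ Laplacian eigenvalues of size $O(\varepsilon)$, and the others are $1+O(\varepsilon)$. Hence $\delta=1+O(\varepsilon)$.

**Theorem 3.2.** Consider DeepWalk. Suppose that some cluster $i$ satisfies one of the following.

- (i) $p\ge4$ and $R^{(i)}$ has rank at least 2.
- (ii) Some column of $R^{(i)}$ is not proportional to $(d_u)_{u\in V_i}$. In addition, either $b\pi_i>1$, or $p=2$ and $b\pi_i\neq1$.

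Then there is $c>0$ such that, for all small $\varepsilon>0$, the graph $A_0+\varepsilon B$ has minimizers, and every minimizer $M$ satisfies
$$\sigma_p(M)\ge\log\tfrac1\varepsilon-O(1),\qquad \eta\big(Z(M),Z(M^\top)\big)\ge c\,\big(\log\tfrac1\varepsilon\big)^{-3/2}.$$
In particular, $M$ and $M^\top$ are minimizers with different encodings. If $p\ge4$ or $b>3$, the hypothesis holds for every ideal graph and almost every direction.

The perturbation moves LE by $O(\varepsilon)$, while the ambiguity of DeepWalk is at least inverse polylogarithmic in $1/\varepsilon$. Among positive graphs, the optimal loss and the optimal symmetric loss are both continuous. So non-uniqueness persists on an open set. It also persists on unweighted graphs.

**Corollary 3.3.** Fix a small $\varepsilon$ in Theorem 3.2, and scale $A_0+\varepsilon B$ to a matrix $W$ with entries in $(0,1)$. Draw a simple graph from the stochastic block model with edge probabilities $W$ and $k$ nodes per block. With probability tending to 1 as $k\to\infty$, the graph has $\delta=1+O(\varepsilon)$, DeepWalk has minimizers, and each minimizer has rank $p$ and satisfies
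$$\eta\big(Z(M),Z(M^\top)\big)\ge \tfrac c2\big(\log\tfrac1\varepsilon\big)^{-3/2}.$$

### 3.3 A sharp threshold and a sharp stability constant

One might still hope to choose among the optima by a suitable rule. We now determine when this is possible on a natural class of graphs. The remaining results hold for all exponents $r,r'$, so they cover both DeepWalk and LINE. We assume $(p,b)\ne(2,2)$.

**Definition 3.4 (Balanced graph).** A regular graph is *balanced* if it has $p$ clusters of size $n\ge2$ and every node sends a fraction $\lambda/p$ of its degree to each other cluster. It is *uniformly linked* if, moreover, all weights between clusters are equal.

Vectors that are constant on clusters give the Laplacian eigenvalues $0,\lambda,\dots,\lambda$. Let $\gamma$ be the largest distance from 1 of any other eigenvalue. Define
$$\gamma_c=\frac{T(T+1)}2\Big(\frac1p+\frac1b\Big)\lambda\,\Gamma,\qquad 
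\Gamma=\begin{cases}\log(1/\lambda),&p\ge3,\\ \log^2(1/\lambda)/|\log(b/2)|,&p=2.\end{cases}$$
Put $\varsigma=-1$ if $p=2$ and $b<2$, and $\varsigma=1$ otherwise.

**Theorem 3.5.** Fix $n$. Take uniformly linked graphs with $\lambda\to0^+$ and $\gamma/\gamma_c\to\theta\in[0,\infty)$. Then $\delta\to1$. For small $\lambda$, minimizers exist, all of them satisfy $\sigma_p(M)\sim n\log(1/\lambda)$, and the following hold.

**(a)** If $\theta<1$, the minimizer is unique at $A$ and near $A$. At $A$ it is constant on blocks and does not depend on the edges inside the clusters. Moreover,
$$\kappa(A)\le(1+o(1))\,\frac{\sqrt2\,p}{(T+1)(1-\theta)\,\lambda\log(1/\lambda)},$$
with equality if $1-\varsigma\gamma$ is a Laplacian eigenvalue.

**(b)** If $\theta>1$ and every cluster is vertex-transitive, then no minimizer has a row space preserved by all automorphisms. Hence no rule for choosing a minimizer makes PEG PE-equivariant.

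Clusters with two nodes and equal loops realize every $\theta$, including the equality case. So neither constant can be improved.

The theorem also settles the role of $\sigma_p(M^*)$. Both $\delta$ and $\sigma_p(M^*)$ have the same asymptotics on the two sides of the threshold, so no finite stability bound in terms of them holds for all graphs. Even when $M^*$ is unique, the sensitivity can grow exponentially with $\sigma_p(M^*)/n$.

### 3.4 Approximate solvers and higher dimensions

Consider large sparse clusters of degree $d$ joined by perfect matchings. They have $\gamma\gtrsim d^{-1/2}$ and $\lambda\asymp1/d$, which is far above the threshold. On such graphs, equivariance can cost a constant fraction of the loss.

**Theorem 3.6.** For infinitely many $d$, there are a constant $c>0$ and arbitrarily large simple vertex-transitive graphs of degree $d+p-1$, with $\delta=1+O(d^{-1/2})$, that have the following property. If the rows of a matrix $M$ lie in an automorphism-invariant subspace of dimension at most $\frac12(N/p)^{1/3}$, then
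$$\ell(M)\ \ge\ \inf_{\operatorname{rank}M'\le p}\ell(M')+cN^2 .$$

For scale, $\ell(0)=(1+b)N^2\log2$. The theorem also rules out the remedy of using both factors of $M$ as a $2p$-dimensional encoding.

## 4 Conclusion

The eigengap guarantee for PEG does not carry over to DeepWalk or LINE. Near $p$ ideal clusters, the uniqueness assumption for DeepWalk generically fails. On uniformly linked clusters, equivariance is guaranteed only if the links are strong enough that $\gamma<\gamma_c$.

Several cases remain outside our results. Theorem 3.2 does not cover $p=3$ with all $b\pi_i\le1$, or $p=2$ with both $b\pi_i=1$. Theorem 3.5 is proved for fixed cluster size. We study the rank-constrained objective, and we make no claim about its nuclear-norm relaxation or about the accuracy of trained models.

## A Proof of Theorem 3.2

Divide $\ell$ by $N^2$, and scale $A_0$ and $B$ together so that $A_0$ has volume 1. Put $\Lambda=\log(1/\varepsilon)$ and $a_j=-\log(b\pi_j)$. Degrees refer to $A_0$. Implied constants may depend on $A_0,B,T,b$.

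**Step 1: the entries of a minimizer.** The walk matrix $\Phi=D^{-1}A_0$ is idempotent. So $P_{uv}=d_ud_v/\pi_j+O(\varepsilon)$ inside $V_j$, while $Q_{uv}=bd_ud_v+O(\varepsilon)$ everywhere. A walk between clusters must use an edge of $B$. Hence, between clusters,
$$P_{uv}=\varepsilon P'_{uv}+O(\varepsilon^2),\qquad P'=\frac1T\sum_{k,l\ge0,\ k+l<T}(\Phi^\top)^kB\,\Phi^l .$$
These entries of $P'$ are positive, so minimizers exist. Separating the $T$ terms with $k=0$ from the other $T(T-1)/2$ terms gives $\sum_{v\in V_j}P'_{uv}=R^{(i)}_{uj}$ for $u\in V_i$.

The loss of an entry inside $V_j$ is convex, is minimized at $a_j+O(\varepsilon)$, and has curvature bounded below near that point. For bounded $m$, the loss of an entry $M_{uv}=-\Lambda+m$ between clusters is
$$P_{uv}\Lambda+\varepsilon\,(b\,d_ud_ve^m-P'_{uv}m)+O(\varepsilon^2).\tag{1}$$
The bracket is coercive in $m$.

The matrix with $a_j$ inside $V_j$ and $-\Lambda$ elsewhere has rank at most $p$. Its loss is within $O(\varepsilon)$ of the unconstrained minimum. By convexity of each entry's loss, every minimizer therefore satisfies
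$$M_{uv}=a_j+O(\sqrt\varepsilon)\ \text{ inside }V_j,\qquad M_{uv}=-\Lambda+O(1)\ \text{ between clusters}.\tag{2}$$

**Step 2: coordinates.** Choose any one representative in each cluster, and let $S$ be the principal submatrix of $M$ on them. By (2), $S=\Lambda(I-J)+O(1)$. Thus $\sigma_p(M)\ge\sigma_p(S)\ge\Lambda-O(1)$, and
$$\Lambda S^{-1}=I-\frac{J}{p-1}+O(1/\Lambda).\tag{3}$$
For $u\in V_j$, write row $u$ restricted to the representatives as $S^\top e_j+\alpha_u$. Write column $u$ restricted to them as $Se_j+\beta_u$. The vectors $\alpha_u,\beta_u\in\mathbb R^p$ are bounded. Since $M$ has rank $p$,
$$M_{uv}=(S^\top e_j+\alpha_u)^\top S^{-1}(Se_l+\beta_v)=S_{jl}+\alpha_{ul}+\beta_{vj}+\alpha_u^\top S^{-1}\beta_v\tag{4}$$
for $u\in V_j$ and $v\in V_l$. Conversely, (4) defines a matrix of rank at most $p$ for any invertible $S$ and any vectors $\alpha_u,\beta_v$.

Suppose the bound on $\eta$ is false. Then along some sequence $\varepsilon\to0$ there are minimizers with $\eta:=\eta(Z(M),Z(M^\top))=o(\Lambda^{-3/2})$. Pass to a subsequence on which $S-\Lambda(I-J)$ and all $\alpha_u,\beta_u$ converge.

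Let $X$ and $Y$ be the $N\times p$ matrices with rows $e_j+S^{-\top}\alpha_u$ and $e_j+S^{-1}\beta_u$. They are bounded, and they span the column and row spaces of $M$. So $X=YC+O(\eta)$ for some matrix $C$. Both equal $I$ on the representatives, which gives $C=I+O(\eta)$ and $X-Y=O(\eta)$. As $S-S^\top=O(1)$,
$$\alpha_u-\beta_u=O(\Lambda\eta+1/\Lambda)=o(\Lambda^{-1/2}).\tag{5}$$

**Step 3: cluster $i$ has little freedom.** For $u\in V_i$, (2) gives $\alpha_{ui},\beta_{ui}=O(\sqrt\varepsilon)$. Delete coordinate $i$ from these vectors, and let $K$ be $\Lambda S^{-1}$ with row and column $i$ deleted. By (2), (3) and (4),
$$\alpha_u^\top K\beta_u=O(\Lambda\sqrt\varepsilon),\qquad K=\Pi+O(1/\Lambda),\tag{6}$$
where $\Pi$ projects $\mathbb R^{p-1}$ orthogonally onto $\mathbf 1^\perp$. With (5), this shows that $\alpha_u$ and $\beta_u$ have a common limit $t_u\mathbf 1$.

We claim that $t_u=0$ in case (ii). Let $K_s$ be the symmetric part of $K$. The expansion
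$$\det(\Pi+E)=\frac{\mathbf 1^\top E\mathbf 1}{p-1}+O(\|E\|^2)$$
gives $\det K_s=\det K+O(\Lambda^{-2})$. Jacobi's formula for complementary minors gives
$$\det K=\frac{\Lambda^{p-1}S_{ii}}{\det S}\sim\frac{-a_i}{(p-1)\Lambda}.$$
Now $p-2$ eigenvalues of $K_s$ tend to 1, so the last is asymptotic to this value. In case (ii), $K_s$ is therefore definite, and $q:=|\alpha_u^\top K_s\alpha_u|\ge c'\|\alpha_u\|^2/\Lambda$.

Write $\alpha_u^\top K\alpha_u=\alpha_u^\top K\beta_u+\alpha_u^\top K(\alpha_u-\beta_u)$. Apply (5), (6), the estimate $K-K_s=O(1/\Lambda)$, and Cauchy–Schwarz for the form $K_s$. This gives
$$q\le o(1/\Lambda)+o(\Lambda^{-1/2})\sqrt q .$$
Hence $q=o(1/\Lambda)$ and $\alpha_u\to0$, as claimed.

**Step 4: one row can be improved.** For $u\in V_i$ and $v\notin V_i$, (4) shows that $M_{uv}+\Lambda\to t_u+m_v$, where $m_v$ does not depend on $u$. Add a constant to row $u$ on $V_j$. The sum of the brackets in (1) changes at the limiting rate
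$$d_ue^{t_u}\Big(b\sum_{v\in V_j}d_ve^{m_v}\Big)-R^{(i)}_{uj}.$$
The first term forms a rank-one matrix in $(u,j)$. In case (ii), its columns are also proportional to $(d_u)$. So in both cases some rate is nonzero. Fix $u_0\in V_i$ and $\xi\in\mathbb R^{p-1}$ such that adding $\xi_j$ to row $u_0$ on each $V_j$, $j\ne i$, lowers the limiting sum by some $c_1>0$.

**Step 5: the improvement is possible in rank $p$.** Let $\tilde S$ be $S$ with $S_{ii}$ replaced by $a_i$. Define $\tilde K$ from $\tilde S$ as before, so that $\tilde K=\Pi+O(1/\Lambda)$. Keep $\alpha_u,\beta_u$ outside $V_i$. Inside $V_i$, we choose new vectors with zero $i$th coordinate such that
$$\tilde\alpha_u\to z_u:=t_u\mathbf 1+\xi\,1_{u=u_0},\qquad\tilde\beta_v\to t_v\mathbf 1,\qquad\tilde\alpha_u^\top\tilde K\tilde\beta_v=0 .$$

In case (ii), take $\tilde\alpha_u=z_u$ and $\tilde\beta_v=0$.

In case (i), $p-1\ge3$, so there is a unit vector $w$ orthogonal to $\mathbf 1$ and $\xi$. Put $\omega=\mathbf 1+\Lambda^{-1/2}w$. Then $\Lambda^{1/2}\tilde K\omega\to w$. Take $\tilde\beta_v=t_v\omega$, and let $\tilde\alpha_u$ be the orthogonal projection of $z_u$ onto $(\tilde K\omega)^\perp$. It tends to $z_u$ because $z_u\perp w$.

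Define $\tilde M$ by (4), and compare it with $M$.

- Inside $V_i$, all entries equal $a_i$. Their loss is within $O(\varepsilon^2)$ of the least possible.
- Inside other clusters, entries move by $O(\|\tilde S^{-1}-S^{-1}\|)=O(\sqrt\varepsilon/\Lambda^2)$. The slopes of their losses are $O(\sqrt\varepsilon)$, so the loss changes by $o(\varepsilon)$.
- Between clusters, $\tilde M+\Lambda J$ has the same limit as $M+\Lambda J$, apart from the shift of row $u_0$. By (1), the loss falls by $c_1\varepsilon+o(\varepsilon)$.

Thus $\ell(\tilde M)<\ell(M)$ for small $\varepsilon$, a contradiction.

Finally, the linear map $(c_{uj})\mapsto R^{(i)}$ is invertible. So each condition on $R^{(i)}$ fails only on a proper algebraic set of directions. If $p\ge4$, case (i) applies. If $p\le3$ and $b>3$, the cluster of largest volume has $b\pi_i>1$, and case (ii) applies. ∎

## B Proof of Corollary 3.3

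Let $\ell_W,P_W,Q_W$ belong to the weighted graph $W$. Let $\ell^*$ be its optimal loss and $\mathcal M$ its compact set of minimizers. Call $X\otimes J_k$ the *blow-up* of $X$.

By the Hoeffding and matrix Bernstein inequalities, with probability tending to 1, all node-to-block degrees are within $o(k)$ of their means and $\|A-W\otimes J_k\|_{\rm op}=o(k)$. Fix any sequence of graphs with these properties. Weyl's inequality gives the claim on $\delta$. Multiplying out the fixed powers in $h$ gives three further facts.

- $P$ has bounded entries, and $Q-Q_W\otimes J_k\to0$ uniformly in the entries.
- $E:=P-P_W\otimes J_k$ has operator norm $o(k)$.
- Every row and column of $E$ sums to $o(k)$ on each block, uniformly.

Take any sequence $M$ of rank at most $p$ with $\ell(M)\le k^2(\ell^*+o(1))$. Blow-ups of members of $\mathcal M$ satisfy this bound.

**Step 1: random submatrices are nearly optimal.** We use bounded VC dimension as in Lovász and Szegedy (2010). A matrix $F=(1[M_{uv}<t])$ has rows that are traces of halfspaces in $\mathbb R^p$. They have VC dimension at most $p+1$. By Haussler (1995), for each $\rho>0$ there are $K(p,\rho)$ rows such that every row is within Hamming distance $\rho N$ of one of them. Therefore
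$$|\langle E,F\rangle|\le K(p,\rho)\,N\|E\|_{\rm op}+O(\rho N^2).$$
So $\langle E,F\rangle=o(k^2)$, uniformly in $M$ and $t$.

Let $\ell_W^R$ be $\ell_W$ with $s$ replaced by $\min(s,R)$. Fix $R$ so large that $\ell_W^R\ge\min(\ell_W,\ell^*+1)$. Choose one row and one column uniformly from each block, all independently, and call the resulting submatrix $M'$. Integrating over level sets gives
$$\mathbb E\,\ell_W^R(M')\le\ell(M)/k^2+o(1)\le\ell^*+o(1).$$
Since $\ell_W^R(M')\ge\ell^*$ always, $\ell_W(M')\to\ell^*$ in probability. By coercivity, $\operatorname{dist}(M',\mathcal M)\to0$ in probability.

**Step 2: they are near a single minimizer.** Deleting one row of a member of $\mathcal M$ preserves its row space, because the representatives in Appendix A can avoid that row. So two members that agree outside one row are equal. The same holds for columns.

By compactness, resampling one index changes $M'$ by $o(1)$ in probability. Resample all indices in turn. Two independent copies of $M'$ then differ by $o(1)$ in probability. Along a subsequence, $M'$ therefore converges in probability to a fixed $\bar M\in\mathcal M$.

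Choose $p$ typical rows $I$ and columns $I'$ from blocks on which $\bar M$ has an invertible submatrix. Then
$$M=M[:,I']\;M[I,I']^{-1}M[I,:].$$
This writes $M_{uv}=x_u^\top y_v$. All but $o(k)$ of the vectors $x_u,y_v$ are within $o(1)$ of vectors $\bar x_i,\bar y_j$ that depend only on the block, and $\bar M_{ij}=\bar x_i^\top\bar y_j$.

**Step 3: exceptional nodes are suboptimal.** Fix $\rho>0$. Call a row or column *bad* if its vector is farther than $\rho$ from its block's vector. There are $o(k)$ bad rows and columns.

For $u$ in block $i$, let $f_u(x)$ be the loss of row $u$ on the good columns when its vector is $x$. On the ball $\|x-\bar x_i\|\le\rho$, the three facts above show that $f_u/k$ converges to the loss of row $i$ in $W$ against the vectors $\bar y_j$. The convergence is uniform in $u$ and $x$. The limit is strictly convex and is minimized at $\bar x_i$. Hence
$$f_u(x)\ge f_u(\bar x_i)+c_\rho k$$
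on the boundary of the ball, and by convexity outside it. The same holds for columns.

Reset every bad vector to its block's vector. If there are $m$ of them, entries with exactly one bad index lose at least $c_\rho km$ in total loss. Entries with two bad indices gain at most $O(m^2)=o(km)$. So the loss strictly falls unless $m=0$.

This argument applies to every subsequence. Consequently, for each $\rho>0$ and all large $k$, consider the compact set of matrices of rank at most $p$ that are entrywise within $\rho$ of a blow-up of a member of $\mathcal M$. Every matrix of rank at most $p$ outside this set has larger loss than some matrix inside it. Minimizers therefore exist, and they are uniformly within $o(1)$ of such blow-ups.

These blow-ups have $\sigma_p\asymp k$, so the row spaces also differ by $o(1)$. Blowing up preserves $\eta$, and Theorem 3.2 completes the proof. ∎

## C Proof of Theorem 3.5

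**Step 1: facts valid for every balanced graph.** Here $P=Nh(\hat A)$ and $Q=bJ$. Let $U=[\phi_1,\dots,\phi_p]$ contain the unit cluster indicators, and put $\Lambda=\log(1/\lambda)$.

Let $P_0$ be the block average of $P$. Its value between clusters is
$$\varepsilon:=1-h(1-\lambda)\sim(T+1)\lambda/2,$$
and its value inside clusters is $p-(p-1)\varepsilon$. Define $M_0=\log(P_0/b)$ entrywise, and write $M_0=US_0U^\top$. Its value $a$ inside clusters tends to $\log(p/b)$. The gradient at $M_0$ is
$$G=-s'(-M_0)\odot(P-P_0).\tag{7}$$
Since $h(\hat A)$ preserves the span of $U$, both $P-P_0$ and $G$ have zero row and column sums within every block. The second derivatives $(P_{uv}+b)\,s''((M_0)_{uv})$ have constant row and column averages within every block, namely
$$w_{\rm out}=\frac{\varepsilon b}{\varepsilon+b}\sim\varepsilon,\qquad w_{\rm in}\to\frac{pb}{p+b}.$$

Let $\Pi_i$ project $\mathbb R^p$ orthogonally onto $\{x:x_i=0,\ \sum_jx_j=0\}$ if $p\ge3$, and onto $\{x:x_i=0\}$ if $p=2$. Let $X_{-i}$ denote $X$ with row and column $i$ set to zero. If $\lambda\to0$ and $(S-S_0)/n\to0$, then
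$$n\Lambda S^{-1}\to I-\frac J{p-1},\qquad n\Gamma\,(S^{-1})_{-i}\to\varsigma\,\Pi_i .\tag{8}$$
The first limit follows from $S/(n\Lambda)\to I-J$, and it implies the second when $p\ge3$. When $p=2$, the remaining entry is $S_{ii}/\det S\sim\log(b/2)/(n\Lambda^2)$. The first limit in (8) has operator norm 1 and is an isometry on the range of $\Pi_i$.

**Step 2: localization.** Now let the graph be uniformly linked, with $n$ fixed. The complement of the span of $U$ has an orthonormal eigenbasis $\hat A\chi_k=\nu_k\chi_k$, where each $\chi_k$ is supported in one cluster $i(k)$. We have
$$P-P_0=N\sum_kh(\nu_k)\chi_k\chi_k^\top,\qquad\max_k|\nu_k|=\gamma .$$
For small $\lambda$, both $A$ and $P$ are positive, so minimizers exist.

The unconstrained optimum $\log(P/b)$ equals $M_0$ between clusters and differs from it by $O(\gamma)$ inside them. So $M_0$ has excess loss $O(\gamma^2)=o(\varepsilon)$. Moving any entry by a fixed amount from its optimum costs $\Omega(\varepsilon)$. Every minimizer is therefore $M_0+o(1)$, which gives the claim on $\sigma_p$.

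Every matrix $M=M_0+o(1)$ of rank at most $p$ has unique coordinates $S\in\mathbb R^{p\times p}$ and $x_k,y_k\in\mathbb R^p$ with
$$M=USU^\top+\sum_k\big[\chi_k(Ux_k)^\top+(Uy_k)\chi_k^\top\big]+\sum_{k,l}(x_k^\top S^{-1}y_l)\chi_k\chi_l^\top .\tag{9}$$
The outer products of the vectors $\phi_i,\chi_k$ are orthonormal, and each is supported in one block.

Let $\Omega_k$ be diagonal, with $w_{\rm in}$ at position $i(k)$ and $w_{\rm out}$ elsewhere. Put $\tilde x_k=\Omega_k^{1/2}x_k$, $\tilde y_k=\Omega_k^{1/2}y_k$ and $\theta_k=\varsigma\nu_k/\gamma_c$. Then
$$\langle G,M-M_0\rangle=-s'(-a)N\sum_kh(\nu_k)\,x_k^\top S^{-1}y_k=-\sum_k\tilde x_k^\top\big(\theta_k\Pi_{i(k)}+o(1)\big)\tilde y_k .\tag{10}$$
To check the last equality, use (8), $s'(-a)\to b/(p+b)$ and $h(\nu)=\nu/T+O(\nu^2)$ on the coordinates other than $i(k)$. Coefficients that involve $i(k)$ are $O(\gamma/\sqrt\varepsilon)=o(1)$.

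The same computation gives the Hessian at $M_0$. It has no terms mixing $S$ with $(x,y)$, because the second derivatives have constant row and column averages in each block. In the variables $(\tilde x_k,\tilde y_k)$ it equals
$$\bigoplus_k\begin{pmatrix}I&-\theta_k\Pi_{i(k)}\\-\theta_k\Pi_{i(k)}&I\end{pmatrix}+o(1).\tag{11}$$

**Step 3: above the threshold.** If $\theta>1$, then (11) has a negative eigenvalue, so $M_0$ is not a minimizer.

Suppose that a minimizer $M$ has an invariant row space. For any automorphism $\tau$, the matrix $\tau M\tau^\top$ is a minimizer with the same row space, so it equals $M$. Automorphisms of the clusters extend to the graph and act transitively on each cluster. Hence $M\phi_j$ and $M^\top\phi_j$ are constant on clusters, and all $x_k,y_k$ vanish. By (10) and strict convexity, $\ell(M)>\ell(M_0)$ unless $M=M_0$. Both alternatives contradict minimality. This proves (b).

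**Step 4: below the threshold.** Let $\theta<1$. On the segment from $M_0$ to $M=M_0+o(1)$, the entrywise second derivatives are $(1+o(1))w_{\rm in}$ inside clusters and $(1+o(1))w_{\rm out}$ between them. Taylor's theorem, orthogonality in (9), and (10) give
$$\ell(M)-\ell(M_0)\ge\frac{\varepsilon}{3}\|S-S_0\|_{\rm F}^2+\frac{1-\theta-o(1)}2\sum_k\big(\|\tilde x_k\|^2+\|\tilde y_k\|^2\big).$$
So $M_0$ is the unique minimizer, and its Hessian is positive definite. By coercivity and the implicit function theorem, the minimizer stays unique and varies smoothly near $A$.

**Step 5: sensitivity.** Put $z=(d/\mathrm{vol})^{1/2}$, the positive unit null vector of $L$. Up to scale, $A=\operatorname{diag}(z)(I-L)\operatorname{diag}(z)$ is a smooth function of $L$. So it suffices to differentiate along curves of graphs with $\|\dot L\|_{\rm F}=1$.

Let $\zeta_u=\dot z_u/z_u$. Differentiating $Lz=0$ gives $\chi_k^\top\dot z=-\chi_k^\top\dot Lz/(1-\nu_k)$. Hence $\chi_k^\top\zeta=O(1)$. Writing $\dot h$ for the derivative of $h(\hat A)$, we have
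$$\dot P_{uv}=N\dot h_{uv}+(\zeta_u+\zeta_v)P_{uv},\qquad\dot Q_{uv}=b\,(2r\zeta_u+2r'\zeta_v+\text{const}).$$
At fixed $M_0$, the gradient changes at rate $\dot G=\dot Q\odot s'(M_0)-\dot P\odot s'(-M_0)$.

In $\chi_k^\top\dot G\phi_j$, the constant in $\dot Q$ cancels, and $\zeta$ enters only through $\chi_k^\top\zeta$. Its contribution is $O(\varepsilon)$ if $j\ne i(k)$, and $O(1)$ otherwise. The divided differences of $h$ between $\nu_k$ and either $1$ or $1-\lambda$ tend to 1. Thus $U^\top\dot h\chi_k=-U^\top\dot L\chi_k+o(1)$.

Let $g_k$ be $U^\top\dot L\chi_k$ with coordinate $i(k)$ set to zero. Then both $U^\top\dot G\chi_k$ and $U^\top\dot G^\top\chi_k$ have the form $Ng_k+O(1)e_{i(k)}+o(1)$. Multiplying by $\Omega_k^{-1/2}$ gives $N\varepsilon^{-1/2}(g_k+o(1))$. Solving the linearized stationarity equations with (11) yields
$$\dot y_k=-\frac N\varepsilon\Big[(I-\theta_k\Pi_{i(k)})^{-1}g_k+o(1)\Big].$$

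By (9), the row space of $M$ is spanned by the columns of $U+\sum_k\chi_k(S^{-1}y_k)^\top$. So $\eta$ grows at rate $(\sum_k\|S_0^{-1}\dot y_k\|^2)^{1/2}$. Symmetry of $\dot L$ gives $\sum_k\|g_k\|^2\le1/2$. By (8),
$$\kappa(A)\le(1+o(1))\frac{N}{\sqrt2\,(1-\theta)\,\varepsilon n\Lambda},$$
which is the stated bound.

For equality, choose $k$ with $\nu_k=\varsigma\gamma$ and a unit vector $g$ in the range of $\Pi_{i(k)}$. Set
$$\dot L=\big(\chi_k(Ug)^\top+Ug\chi_k^\top\big)/\sqrt2 .$$
Every inequality in this step is then asymptotically tight. This direction comes from a curve of graphs. Indeed, $z^\top\dot Lz=0$, so the positive matrix $\hat A-t\dot L$ has Perron value $1+O(t^2)$. If $z_t$ is its Perron vector, the graph $\operatorname{diag}(z_t)(\hat A-t\dot L)\operatorname{diag}(z_t)$ has Laplacian $L+t\dot L+O(t^2)$. ∎

## D Proof of Theorem 3.6

We use two classical facts.

- If $d-1$ is a prime congruent to 1 modulo 4, then for infinitely many primes $q$ there is a simple $d$-regular Cayley graph $H$ of $\mathrm{PSL}_2(q)$ whose nontrivial eigenvalues have modulus at most $2\sqrt{d-1}$ (Lubotzky, Phillips and Sarnak, 1988).
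- Every nontrivial representation of $\mathrm{PSL}_2(q)$ has dimension at least $(q-1)/2$ (Frobenius; see Davidoff, Sarnak and Valette, 2003).

Let $n=q(q^2-1)/2$ be the size of $H$. Take $p$ copies of $H$, and join the copies of each node to one another. The resulting graph is vertex-transitive and balanced, with $\lambda=p/(d+p-1)$ and $\gamma=O(d^{-1/2})$. This gives the claim on $\delta$. We use the notation of Step 1 in Appendix C.

**Step 1: invariant solutions do no better than $M_0$.** The group acts on all copies at once, and its orbits are the clusters. For large $q$, we have $n^{1/3}/2<(q-1)/2$. So the group acts trivially on the subspace in the theorem, and every row of $M$ is constant on clusters. Since $G$ has zero row sums within blocks, $\langle G,M-M_0\rangle=0$. Convexity gives $\ell(M)\ge\ell(M_0)$.

**Step 2: a spread-out eigenvector.** The squared nontrivial eigenvalues of $H$ sum to $nd-d^2$. For $n\ge2d$, one of them therefore satisfies $\mu^2\ge d/2$.

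By vertex-transitivity, the projector onto its eigenspace has constant diagonal. A uniformly random unit vector $\chi$ in that space thus has $\mathbb E\chi_u^6\le15/n^3$. Fix a unit eigenvector for which $f=\sqrt n\,\chi$ satisfies $\sum_uf_u^6\le15n$. Place it on $V_1$ and extend it by zero. Then
$$\chi^\top h(\hat A)\chi=\frac{\mu}{T(d+p-1)}+O(1/d).$$
By (7), $|\chi^\top G\chi|\ge c_1n/\sqrt d$ for large $d$, where $c_1$ is independent of $d$ and $n$.

**Step 3: descent by a constant fraction.** Let $x$ be a unit vector in the range of $\Pi_1$, and let $y=\pm x$. The matrices
$$M(t)=M_0+tn\big[\chi(Ux)^\top+(Uy)\chi^\top\big]+t^2n^2(x^\top S_0^{-1}y)\chi\chi^\top$$
have rank $p$. The linear term is orthogonal to $G$, and its two parts lie in disjoint blocks between clusters. So $\ell(M(t))$ has no linear term in $t$, and its coefficient of $t^2$ is
$$n^2\big[w_{\rm out}+(x^\top S_0^{-1}y)\,\chi^\top G\chi\big].$$
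We have $w_{\rm out}=O(1/d)$, and (8) gives $|x^\top S_0^{-1}y|\ge c_2/(n\log^2d)$. With the right sign of $y$, the bracket is at most
$$O(1/d)-\frac{c_1c_2}{\sqrt d\,\log^2d}.$$
Fix $d$ large enough that this is at most $-c_3<0$, uniformly in $n$. From now on, constants may depend on $d$.

For $|t|\le1$, the linear and quadratic terms of $M(t)_{uv}$ are bounded by $C|t|(1+f_u^2+f_v^2)$ and $Ct^2(1+f_u^2+f_v^2)$, respectively. The derivatives $s''$ and $s'''$ are bounded, and all row and column sums of $P+Q$ equal $(1+b)N$. The Taylor remainder is therefore at most
$$C|t|^3\sum_{u,v}(P_{uv}+Q_{uv})(1+f_u^2+f_v^2)^3\le C'|t|^3n^2 .$$
A small fixed $t>0$ now gives $\ell(M(t))\le\ell(M_0)-cN^2$. Together with Step 1, this proves the theorem. ∎
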